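\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bbm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\calC}{\mathcal{C}}\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
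\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Innovation Pursuit on Arbitrary Data:\\ A Sharp Threshold in the Number of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Innovation Pursuit (iPursuit) clusters a union of subspaces by using $\ell_1$-minimization to find a direction orthogonal to all subspaces but one. For intersecting subspaces, its existing guarantees require well-spread data and conditions on angles or coherence. This paper asks whether a large number of subspaces can replace all such conditions, and how many are needed. We show that the answer is twice the dimension $y$ of their overlap. For every data set in which each subspace carries some innovation, all but at most $2y$ clusters contain a point that, used as the constraint vector, yields an exact direction of innovation. The threshold is exact: for $N$ subspaces that are independent apart from a common $y$-dimensional intersection, every data set has a point for which a direction of innovation is optimal if and only if $N\ge 2y$. When the innovations have equal dimensions, a single point sampled by Lewis weights succeeds with probability at least $1-4y/N$. Recovery remains exact in the presence of outliers and is stable under noise, with dimension-free constants. The same argument extends the guarantee of Sparse Subspace Clustering for independent subspaces to dependent ones, again in terms of dimensions alone. The proof combines John's theorem with an inequality for the data point nearest to a geometric median.
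\end{abstract}

\begin{IEEEkeywords}
Subspace Clustering, Innovation Pursuit, Linear Programming, Worst-Case Analysis, John's Theorem, Geometric Median.
\end{IEEEkeywords}

\section{Introduction}
Data produced by several sources is often modeled by a union of subspaces, one for each source. When the sources are exposed to common factors, such as a shared background, the subspaces intersect. Intersections are a central difficulty in subspace clustering because they create linear relations among points of different clusters.

Rahmani and Atia \cite{ipursuit} introduced iPursuit with this difficulty in mind. Given a data matrix $\bD$ with column space $\calD$ and a constraint vector $\bq$, it solves
\begin{equation}
(\text{IP})\quad \min_{\bc}\ \|\bc^T\bD\|_1\quad\text{s.t.}\quad \bc\in\calD,\ \ \bc^T\bq=1 .
\label{eq:IP}
\end{equation}
If the solution is orthogonal to all subspaces except one, it exposes the remaining subspace. The practical versions of the method take $\bq$ to be a data point \cite{ipursuit,dsc}.

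After stating their guarantee for multiple subspaces, the authors of \cite{ipursuit} remark that more subspaces may help the method, provided the points are well distributed. We ask whether the number of subspaces can do the whole job. \emph{Is there a number of subspaces beyond which (IP) must succeed at some data point, whatever the data may be?} We show that there is, and we determine it exactly.

\subsection{Related work}
The sufficient conditions in \cite{ipursuit} involve the permeance statistic \cite{lerman}, the angles between the subspaces, and the coherence of $\bq$ with the innovation subspace. Li, Rahmani and Li \cite{li} analyzed (IP) with data points as constraint vectors. They require well-spread data and incoherent innovative components. Their deterministic condition also forces the projection of each unit data point on the sum of the other subspaces to have norm at most $1/\sqrt2$. For uniform data, this limits the intersection to about half of each subspace. Further conditions on the spread of the data and the geometry of the subspaces appear in \cite{rahmani22}. The guarantee in \cite{li} covers every data point. Ours covers some or most points, which suffices to identify subspaces, and it needs none of these conditions.

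Sparse Subspace Clustering (SSC) is subspace-preserving on all data drawn from independent subspaces \cite{ssc}. Beyond independence, its guarantees involve inradii, angles or random models \cite{ssc,soltan}. With a data point as $\bq$, (IP) is also the program used in \cite{sww,demanet} to find sparse vectors in a subspace, where recovery was proved under random models. We know of no earlier guarantee for either program on dependent subspaces whose hypotheses involve only dimensions.

Our proofs use John's theorem \cite{john,ball} and Lewis weights \cite{lewis,cohenpeng}. The idea of dividing a budget equal to the dimension among the data points comes from sensitivity sampling \cite{langberg}. The anchor inequality defined below is a relative of the null space property \cite{cdd}.

\subsection{Contributions}
First, we prove that (IP) fails completely on at most $2y$ clusters, where $y$ is the dimension of the overlap (Theorem \ref{thm:main}). Second, we show that the resulting threshold is exact for every arrangement in the common-intersection model used in the simulations of \cite{ipursuit} (Theorem \ref{thm:converse}). Third, for that model we recover all subspaces when $N>2y$ (Theorem \ref{thm:all}), and in general we give a rule for selecting $\bq$ that works on arbitrary data (Theorem \ref{thm:lewis}). Fourth, we allow outliers and noise (Section \ref{sec:noise}). Fifth, we obtain a guarantee of the same kind for SSC (Section \ref{sec:ssc}). The paper is theoretical, and the proofs are in the appendix.

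\subsection{Notation and definitions}
Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For an index set $J$, the vector $\bu_J$ agrees with $\bu$ on $J$ and is zero elsewhere, and $J^c$ is the complement of $J$.

\subsubsection*{Overlap}
Let $\calS_1,\dots,\calS_N$ be subspaces of dimensions $r_1,\dots,r_N$ whose sum $\calD$ has dimension $r$. As in \cite{ipursuit}, the innovation subspace of $\calS_i$ is
\[
\calI_i=\{\bc\in\calD:\ \bc\perp\calS_l\ \text{for all } l\ne i\}.
\]
Its non-zero elements are the \emph{directions of innovation} of $\calS_i$. We put $g_i=\dim\calI_i$.

\begin{definition}
The overlap of the subspaces is $y=r-\sum_{i=1}^N g_i$.
\end{definition}

Thus $y$ counts the dimensions of $\calD$ that are not accounted for by innovation. Independent subspaces have $y=0$.

\section{Proposed Analysis}
We use two data models. The first is that of \cite{ipursuit}.

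\smallbreak\noindent
\textbf{Data Model 1.} The columns $\bd_j$ of $\bD\in\R^{M_1\times M_2}$ have unit norm. They are partitioned into $N\ge2$ clusters $\bD_1,\dots,\bD_N$ with unknown index sets $J_1,\dots,J_N$. The cluster $\bD_i$ spans $\calS_i$, and $g_i\ge1$ for every $i$.

\smallbreak\noindent
\textbf{Data Model 2.} The data follows Data Model 1 with $\calS_i=\calM\oplus\calR_i$, where $\calM,\calR_1,\dots,\calR_N$ are independent subspaces. In this case $g_i=\dim\calR_i$ and $y=\dim\calM$.

\begin{definition}
A column $\bd_k$ of $\bD_i$ is successful if every solution of (IP) with $\bq=\bd_k$ lies in $\calI_i$. It is weakly successful if at least one solution does.
\end{definition}

\subsection{Counting subspaces: Insight}
Consider $N$ planes through a common line, $\calS_i=\mathrm{span}(\bbm,\bff_i)$, where $\bbm,\bff_1,\dots,\bff_N$ are linearly independent. Write $\bd_j=x_j\bbm+v_j\bff_i$ for $j\in J_i$, and define
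\[
h_i=\min_{t}\sum_{j\in J_i}|x_j-tv_j|>0 .
\]
A vector $\bc$ with $\bc^T\bbm=a$ costs at least $|a|h_l$ on the $l^{\text{th}}$ cluster. The minimum defining $h_i$ is attained at a weighted median $t=x_k/v_k$. If we take $\bq=\bd_k$, every feasible $\bc$ satisfies
\[
\bc^T\bd_j=\frac{v_j}{v_k}+a\Big(x_j-\frac{x_k}{v_k}v_j\Big),\qquad j\in J_i .
\]
Compared with the feasible direction of innovation, $\bc$ saves at most $|a|h_i$ on its own cluster and pays at least $|a|\sum_{l\ne i}h_l$ on the others. Hence $\bd_k$ is successful unless $h_i\ge\frac12\sum_l h_l$, which can hold for at most two clusters.

Two obstacles arise when $y>1$. Different clusters can dominate different directions of the overlap, and no data point need be a median in all directions at once. John's theorem removes the first obstacle. The second is removed by the point nearest to a geometric median, which turns out to lose nothing in the count (Lemma \ref{lem:median}).

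\subsection{Arbitrary data: Performance guarantees}
We state the key lemma for an arbitrary subspace $\calC\subseteq\R^{M_2}$ and a partition $J_1,\dots,J_N$ of the coordinates. Let $\calC_i$ consist of the vectors of $\calC$ supported in $J_i$.

\begin{definition}
An index $k\in J_i$ is a $\theta$-anchor if for every $\bu\in\calC$ there is $\bu'\in\calC_i$ such that
\[
u'_k=u_k\quad\text{and}\quad \|(\bu-\bu')_{J_i}\|_1\le\theta\,\|\bu_{J_i^c}\|_1 .
\]
\end{definition}

With $L=\|\bu_{J_i^c}\|_1$, the triangle inequality then gives
\begin{equation}
\|\bu'\|_1\le\|\bu\|_1-(1-\theta)L,\quad \|\bu-\bu'\|_1\le(1+\theta)L .
\label{eq:anchor}
\end{equation}

\begin{lemma}
Let $y=\dim\calC-\sum_i\dim\calC_i$. There are numbers $A_1,\dots,A_N\ge0$ with $\sum_iA_i\le y$ such that, whenever $A_i<1$, the support of every non-zero $\bv\in\calC_i$ contains a $\theta$-anchor with $\theta=A_i/(1-A_i)$.
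\label{lem:key}
\end{lemma}

Taking $\calC$ to be the row space of $\bD$ yields the main result.

\begin{theorem}
Suppose $\bD$ follows Data Model 1 with overlap $y$.
\begin{enumerate}
\item For all but at most $2y$ values of $i$, the cluster $\bD_i$ has at least $g_i$ successful columns.
\item If $y\ge1$, at most $2y-1$ clusters have no weakly successful column.
\end{enumerate}
\label{thm:main}
\end{theorem}

Three features of this statement deserve comment.

\smallbreak\noindent
1. \textit{The spread of the data plays no role.}
The permeance statistics can be arbitrarily small, and the cluster sizes can be arbitrarily unequal. An adversary who places the points can choose which clusters fail, but cannot make more than $2y$ of them fail.

\smallbreak\noindent
2. \textit{The angles play no role.}
The subspaces can be arbitrarily close, and their intersection can have codimension one in each of them. For example, one experiment in \cite{ipursuit} uses twenty $6$-dimensional subspaces of $\R^{50}$ with a common $4$-dimensional intersection. Any data set spanning these subspaces has successful columns in at least twelve clusters.

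\smallbreak\noindent
3. \textit{The number of failures does not grow with $N$.}
For a fixed overlap, the fraction of clusters that cannot be exposed is at most $2y/N$. This makes the remark in \cite{ipursuit} quantitative and removes its proviso on the distribution.

\begin{remark}
On exact data, Gaussian elimination, an early tool for subspace clustering \cite{gear}, already produces a direction of innovation when $N>y$. A column basis of $\bD$ contains at least $g_i$ columns of $\bD_i$, with equality for at least $N-y$ clusters, and in that case their dual basis vectors lie in $\calI_i$. Theorem \ref{thm:main} shows that the convex program obeys the same kind of count, up to a factor of two. The convex program also tolerates outliers (Theorem \ref{thm:outliers}). By contrast, if all $g_i=1$, one generic outlier in the basis spoils the dual vector of every inlier.
\end{remark}

\subsection{Sharpness of the threshold}
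The factor of two cannot be reduced, even with large innovation subspaces, favorable angles, or points in general position.

\begin{theorem}
Fix any subspaces as in Data Model 2, with $y\ge1$.
\begin{enumerate}
\item If $N\ge2y$, every data set spanning these subspaces has a weakly successful column.
\item If $N<2y$, some data set spanning these subspaces has no weakly successful column. Its clusters can be taken arbitrarily large and in general position within their subspaces. The failure persists under small perturbations within the subspaces.
\end{enumerate}
Moreover, for every $y\ge1$ there is a data set following Data Model 1 with $N=2y$ and no successful column.
\label{thm:converse}
\end{theorem}

This is a worst-case threshold. Well-spread data can succeed with far fewer subspaces \cite{ipursuit,li}.

\subsection{Recovering all the subspaces}
To pass from a direction to a subspace, we use condition (ii) of \cite[Lemma 1]{ipursuit} in the following equivalent form:
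\begin{equation}
\text{no } \bD_i \text{ is covered by two proper subspaces of } \calS_i .
\label{eq:round}
\end{equation}
This condition is qualitative. It holds if each $\bD_i$ contains $2r_i-1$ points in general position. Under Data Model 2, a success can be recognized, and one success resolves all the other clusters, including the exceptional ones.

\begin{algorithm}
\caption{Innovation pursuit with a common intersection}
{\footnotesize
\textbf{1. Finding one subspace:} Take a column as $\bq$ and solve (IP). Let $\calT$ be the span of the columns not orthogonal to the solution. If $\calT=\calD$, repeat with another column. Otherwise, output $\calT$.
\smallbreak
\textbf{2. Finding the others:} While some column lies in none of the output subspaces, take it as $\bq$ and solve (IP) with the added constraint $\bc\perp\calT$. Output the span of the columns not orthogonal to the solution.
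}
\end{algorithm}

\begin{theorem}
If $\bD$ follows Data Model 2, satisfies \eqref{eq:round}, and $N>2y$, then Algorithm 1 outputs exactly $\calS_1,\dots,\calS_N$.
\label{thm:all}
\end{theorem}

The algorithm needs neither $N$ nor $y$ nor the dimensions. Each column outside $\calM$ lies in exactly one output subspace, so it is clustered correctly.

\subsection{Which column should be used as $\bq$?}
The $\ell_1$ Lewis weights of $\bD$ are the unique positive numbers satisfying
\[
w_k^2=\bd_k^T\Big(\sum_j \bd_j\bd_j^T/w_j\Big)^{\dagger}\bd_k ,
\]
where $\dagger$ is the pseudo-inverse. They sum to $r$, and iterating this equation converges to them geometrically \cite{lewis,cohenpeng}. They do not depend on the cluster labels.

\begin{theorem}
Suppose $\bD$ follows Data Model 1 and let $g=\max_ig_i$. If $k$ is drawn with probability $w_k/r$, then
\[
\mathbb{P}(\bd_k\text{ is not successful})\le\frac{(3g+1)\,y}{r}.
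\]
If all the $g_i$ are equal, this is at most $4y/N$.
\label{thm:lewis}
\end{theorem}

Thus, with equal $g_i$ and $N\ge8y$, Algorithm 1 with this sampling rule solves at most $N+1$ linear programs in expectation.

For equal $g_i$, $y\ge2$ and $N\ge 2y-1$, the displayed bound is tight within a factor of two. Indeed, take the $2y-1$ failing clusters of Theorem \ref{thm:converse} and adjoin clusters in new orthogonal subspaces. The total Lewis weight of the failing clusters is their rank, $(2y-1)g+y$.

\section{Outliers and noisy data}
\label{sec:noise}
The anchor inequality holds with a margin, which can absorb corruptions. We first append a matrix $\bD_0$ of outliers. They need not be normalized and need not lie in $\calD$.

\begin{theorem}
Suppose $\bD$ follows Data Model 1 and, for some $0\le\rho<1$,
\begin{equation}
\|\bc^T\bD_0\|_1\le\rho\,\|\bc^T\bD\|_1\quad\text{for all }\bc\in\calD .
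\label{eq:outliers}
\end{equation}
Then all but at most $2y/(1-\rho)$ clusters contain a column $\bd_k$ such that every solution of (IP) for $[\bD\ \bD_0]$ with $\bq=\bd_k$ is exactly orthogonal to all the other clusters.
\label{thm:outliers}
\end{theorem}

When $N$ is large relative to $y$, the outliers may therefore carry almost as much $\ell_1$ mass as the inliers in every direction of $\calD$. For instance, \eqref{eq:outliers} holds for any number of mixtures $\bD_0=\bD\bW$ if the rows of $\bW$ have $\ell_1$-norm at most $\rho$.

Next, let $\bD_e=\bD+\bE$, where $\bE$ has columns $\be_k$. Following \cite{ipursuit}, we restrict the search to an $r$-dimensional subspace $\calQ$, such as the span of the dominant singular vectors:
\begin{equation}
\min_{\bc}\ \|\bc^T\bD_e\|_1\quad\text{s.t.}\quad\bc\in\calQ,\ \ \bc^T(\bd_k+\be_k)=1 .
\label{eq:noisy}
\end{equation}
Let $\lambda_k$ be the optimal value of the noiseless (IP) with $\bq=\bd_k$. It is the largest constant such that $\lambda_k|\bc^T\bd_k|\le\|\bc^T\bD\|_1$ for all $\bc$. We measure the noise relative to the data, both as a whole and column by column.

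\begin{theorem}
Suppose $\bD$ follows Data Model 1 and no non-zero vector of $\calQ$ is orthogonal to $\calD$. Suppose that for some $\eta<1$, all $\bc\in\calQ$ and all $k$,
\[
\max\big(\|\bc^T\bE\|_1,\ \lambda_k|\bc^T\be_k|\big)\le\eta\,\|\bc^T\bD\|_1 .
\]
Then, for all but at most $3y$ values of $i$, there is $k\in J_i$ such that every solution $\bc$ of \eqref{eq:noisy} satisfies
\[
\min_{\bc'\in\calI_i}\|(\bc-\bc')^T\bD\|_1\le12\,\eta\,\|\bc^T\bD\|_1 .
\]
\label{thm:noise}
\end{theorem}

The conditioning of the data enters only through the relative noise level $\eta$.

\section{A counterpart for sparse subspace clustering}
\label{sec:ssc}
It is observed in \cite{ipursuit} that SSC seeks sparse vectors in the null space of $\bD$, while iPursuit seeks them in the row space. Lemma \ref{lem:key} applies to both. For the $k^{\text{th}}$ column, SSC solves
\begin{equation}
\min_{\bz}\ \|\bz\|_1\quad\text{s.t.}\quad\bD\bz=\bd_k,\ \ z_k=0 .
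\label{eq:ssc}
\end{equation}
Call a column $\bd_k$ of $\bD_i$ \emph{preserved} if \eqref{eq:ssc} is feasible and all its solutions are supported in $J_i$.

\begin{theorem}
Let the clusters $\bD_i$ span arbitrary subspaces $\calS_i$, with or without innovation, and let $\delta=\sum_ir_i-r$. For all but at most $2\delta$ values of $i$, the columns of $\bD_i$ that are not preserved are linearly independent. In particular, there are at most $r_i$ of them, however large the cluster is.
\label{thm:ssc}
\end{theorem}

The case $\delta=0$ is the independent case treated in \cite{ssc}. In Data Model 2 we have $\delta=(N-1)y$, so a common intersection is charged once to iPursuit and $N-1$ times to SSC.

This difference between the methods is real. Let $\bbm,\bff_1,\bh_1,\dots,\bff_N,\bh_N$ be orthonormal, and let $\bD_i$ consist of the four points
\[
\sin\phi_i\,\bbm\pm\cos\phi_i\,\bff_i,\qquad \sin\phi_i\,\bbm\pm\cos\phi_i\,\bh_i ,
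\]
where $0<\phi_i<\phi_1<\pi/2$ for $i\ge2$. The only representation of a point by the rest of its cluster has $\ell_1$-norm $3$. Each $\pm$ pair sums to $2\sin\phi_i\,\bbm$. For $i\ge2$, a point can thus be represented by its partner and one pair from $\bD_1$, at cost $1+2\sin\phi_i/\sin\phi_1<3$. So SSC fails at every point of $N-1$ clusters. Here $y=1$, and Theorem \ref{thm:main} gives successful columns for iPursuit in at least $N-2$ clusters.

\section*{Appendix}
\noindent\textbf{The point nearest to a geometric median}

\begin{lemma}
Let $\bp_1,\dots,\bp_n\in\R^y$ and $\mu_1,\dots,\mu_n>0$. There is an index $k$ such that, for every $\ba$ with $\|\ba\|\le1$,
\[
\sum_j\mu_j\,|\ba^T(\bp_j-\bp_k)|\le\min_{\bp\in\R^y}\sum_j\mu_j\|\bp_j-\bp\| .
\]
\label{lem:median}
\end{lemma}

\begin{proof}
Translate the points so that the minimum is attained at $\bp=0$, and choose $k$ to minimize $\|\bp_k\|$. If $\bp_k=0$, the claim follows from the Cauchy--Schwarz inequality. Otherwise all $\bp_j$ are non-zero. The objective is then differentiable at $0$, and so $\sum_j\mu_j\bp_j/\|\bp_j\|=0$.

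Put $t=\ba^T\bp_k$ and $\alpha_j=\ba^T\bp_j/\|\bp_j\|$. Then $|t|\le\|\bp_j\|$, $|\alpha_j|\le1$ and $\sum_j\mu_j\alpha_j=0$. Moreover,
\begin{multline*}
(\|\bp_j\|-t\alpha_j)^2-(\alpha_j\|\bp_j\|-t)^2\\
=(\|\bp_j\|^2-t^2)(1-\alpha_j^2)\ge0 .
\end{multline*}
Since $\|\bp_j\|-t\alpha_j\ge0$, it follows that
\[
|\ba^T(\bp_j-\bp_k)|\le\|\bp_j\|-t\alpha_j .
\]
Multiply by $\mu_j$ and sum over $j$.
\end{proof}

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lem:key}}

If $y=0$, then $\bu_{J_i}\in\calC_i$ for every $\bu\in\calC$. Every index is a $0$-anchor, and we take $A_i=0$. Assume $y\ge1$.

\emph{Step 1: A linear lifting.}
Let $Y=\calC/(\calC_1\oplus\dots\oplus\calC_N)$, which has dimension $y$. Write $[\bu]$ for the class of $\bu$, and give $Y$ the norm
\[
\|\ba\|_Y=\min\{\|\bu\|_1:\ \bu\in\calC,\ [\bu]=\ba\}.
\]
Identify $Y$ with $\R^y$ so that the ellipsoid of least volume containing the unit ball of $Y$ is the Euclidean unit ball. Then $\|\ba\|\le\|\ba\|_Y$. By John's theorem \cite{john,ball}, there are finitely many vectors $\bb_s$ with $\|\bb_s\|=\|\bb_s\|_Y=1$ and weights $\omega_s>0$ such that
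\[
\sum_s\omega_s\bb_s\bb_s^T=\mathbf{I},\qquad\text{and hence}\qquad\sum_s\omega_s=y .
\]
Choose $\bu^{(s)}\in\calC$ with $[\bu^{(s)}]=\bb_s$ and $\|\bu^{(s)}\|_1=1$. Let $\bX=\sum_s\omega_s\bu^{(s)}\bb_s^T$, and denote its rows by $\bx_j^T$. For every $\ba$, we have $\bX\ba\in\calC$ and $[\bX\ba]=\ba$. Define
\[
A_i=\sum_{j\in J_i}\|\bx_j\| .
\]
Since $\|\bx_j\|\le\sum_s\omega_s|u_j^{(s)}|$, we get $\sum_iA_i\le\sum_s\omega_s=y$.

\emph{Step 2: A criterion for anchors.}
Fix $i$ with $A_i<1$. For $\bv\in\calC_i$ and $k$ with $v_k\ne0$, let
\[
\beta(k,\bv)=\max_{\|\ba\|\le1}\ \sum_{j\in J_i}\Big|\ba^T\Big(\bx_j-\frac{v_j}{v_k}\bx_k\Big)\Big| .
\]
We claim that
\begin{equation}
k\ \text{is a $\theta$-anchor with}\ \ \theta=\frac{\beta(k,\bv)}{1-A_i}.
\label{eq:criterion}
\end{equation}
Let $\bu\in\calC$, $\ba=[\bu]$ and $L=\|\bu_{J_i^c}\|_1$. The vector $\bu-\bX\ba$ lies in $\calC_1\oplus\dots\oplus\calC_N$, so $\bu^\circ=(\bu-\bX\ba)_{J_i}$ lies in $\calC_i$. The vector $\bu-\bu^\circ$ has class $\ba$. It equals $\bX\ba$ on $J_i$ and $\bu$ elsewhere. Therefore,
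\[
\|\ba\|\le\|\ba\|_Y\le\|\bu-\bu^\circ\|_1\le A_i\|\ba\|+L ,
\]
which gives $\|\ba\|\le L/(1-A_i)$. Now set
\[
\bu'=\bu^\circ+\frac{\ba^T\bx_k}{v_k}\,\bv\ \in\calC_i .
\]
For $j\in J_i$, we have $u_j-u'_j=\ba^T(\bx_j-v_j\bx_k/v_k)$. This vanishes at $j=k$, and
\[
\|(\bu-\bu')_{J_i}\|_1\le\beta(k,\bv)\|\ba\|\le\frac{\beta(k,\bv)}{1-A_i}\,L .
\]
This proves \eqref{eq:criterion}.

\emph{Step 3: Choosing the index.}
Given a non-zero $\bv\in\calC_i$, apply Lemma \ref{lem:median} to the points $\bp_j=\bx_j/v_j$ with weights $\mu_j=|v_j|$, for $j$ in the support of $\bv$. Bounding the minimum by its value at $\bp=0$, we obtain $k$ in that support such that, for $\|\ba\|\le1$,
\[
\sum_{j:\,v_j\ne0}\Big|\ba^T\Big(\bx_j-\frac{v_j}{v_k}\bx_k\Big)\Big|\le\sum_{j:\,v_j\ne0}\|\bx_j\| .
\]
Each $j\in J_i$ with $v_j=0$ adds at most $\|\bx_j\|$ to $\beta(k,\bv)$. Hence $\beta(k,\bv)\le A_i$, and \eqref{eq:criterion} completes the proof. \qed

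\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:main}}

Let $\calC$ be the row space of $\bD$. The map $\bc\mapsto\bu=\bD^T\bc$ is a bijection from $\calD$ to $\calC$ that takes $\calI_i$ onto $\calC_i$. So the number $y$ in Lemma \ref{lem:key} is the overlap, and (IP) with $\bq=\bd_k$ becomes
\begin{equation}
\min\ \|\bu\|_1\quad\text{s.t.}\quad\bu\in\calC,\ \ u_k=1 .
\label{eq:abstract}
\end{equation}
Suppose $k$ is a $\theta$-anchor and $\bu$ solves \eqref{eq:abstract}. Then $\bu'$ is feasible. If $\theta<1$, \eqref{eq:anchor} forces $L=0$, so $\bd_k$ is successful. If $\theta\le1$, then $\bu'$ is also a solution, so $\bd_k$ is weakly successful.

At most $2y$ indices have $A_i\ge1/2$. For any other $i$, Lemma \ref{lem:key} shows that no non-zero vector of $\calC_i$ vanishes at all the successful indices in $J_i$. There are therefore at least $\dim\calC_i=g_i$ such indices.

If $y\ge1$, fewer than $2y$ indices have $A_i>1/2$. Every other cluster contains a $1$-anchor, because $g_i\ge1$. \qed

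\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:converse}}

Part 1 follows from Theorem \ref{thm:main}. For Part 2, we first construct unnormalized data.

Let $\bbm_1,\dots,\bbm_y$ be a basis of $\calM$. Put $s_i=g_i+1$, and choose vectors $\bxi_{i1},\dots,\bxi_{is_i}$ that span $\calR_i$ and sum to zero. We describe $\bc\in\calD$ by the coordinates
\[
a_b=\bc^T\bbm_b,\qquad \bv_i=(\bc^T\bxi_{ij})_{j\le s_i}.
\]
These are arbitrary, except that the entries of each $\bv_i$ sum to zero. In particular,
\begin{equation}
\|\bv_i\|_1\ge2|v_{ik}|\quad\text{for every }k .
\label{eq:zerosum}
\end{equation}
We have $\bc\in\calI_i$ exactly when all coordinates other than $\bv_i$ vanish.

Write $N=2p+e$ with $e\in\{1,2\}$. Since $N\le2y-1$, we have $p+e\le y$. Assign each of $\bbm_1,\dots,\bbm_p$ to a pair of clusters, and each of $\bbm_{p+1},\dots,\bbm_{p+e}$ to one unpaired cluster. Let $\bbm_{b(i)}$ be the vector assigned to cluster $i$, and let $\epsilon=1/(4\sum_is_i)$. Every cluster receives the \emph{heavy} columns
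\[
\bxi_{ij}+\bbm_{b(i)}/s_i,\qquad j\le s_i .
\]
Every paired cluster also receives the \emph{light} columns
\[
\epsilon\,(\bxi_{ij}\pm\bbm_{p+1}),\qquad j\le s_i .
\]
If $\bv_l=0$ for all paired $l$, the light columns contribute at most $|a_{p+1}|/2$ to the cost.

Let $\bc_{ik}$ have $a_{b(i)}=1$, $v_{ik}=1-1/s_i$, $v_{ij}=-1/s_i$ for $j\ne k$, and all other coordinates zero. Its inner product with the $k^{\text{th}}$ heavy column of cluster $i$ is $1$, and it is orthogonal to the other heavy columns of that cluster. There are three kinds of constraint vectors.

\begin{enumerate}
\item \emph{The $k^{\text{th}}$ heavy column of a paired cluster $i$.} By \eqref{eq:zerosum}, a feasible vector in $\calI_i$ costs $(1+2\epsilon)\|\bv_i\|_1\ge2+4\epsilon$. The vector $\bc_{ik}$ costs $1$ on the heavy columns of cluster $i$ and $1$ on those of its partner. It costs $4\epsilon(1-1/s_i)$ on the light columns of cluster $i$, and nothing elsewhere. The total is less than $2+4\epsilon$.

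\item \emph{The $k^{\text{th}}$ heavy column of an unpaired cluster $i$.} A feasible vector in $\calI_i$ costs at least $2$, whereas $\bc_{ik}$ costs at most $3/2$.

\item \emph{A light column of cluster $i$.} A feasible vector in $\calI_i$ costs at least $2/\epsilon$. The vector whose only non-zero coordinate is $a_{p+1}=\pm1/\epsilon$, with the matching sign, is feasible and costs at most $3/(2\epsilon)$.
\end{enumerate}

Let $f$ denote the cost function. We have shown that for each column $\bd$ of each cluster $i$ there is a fixed $\bc$ with
\begin{equation}
\frac{\bc^T\bd}{f(\bc)}>\max_{0\ne\bc'\in\calI_i}\frac{\bc'^T\bd}{f(\bc')}.
\label{eq:strict}
\end{equation}
Since $f$ is a norm on $\calI_i$ and $f(\bc)>0$, both sides are continuous in the data. The inequality is also unaffected by positive rescaling of $\bd$ or $f$.

Replace each column $\bd$ by $\lceil K\|\bd\|\rceil$ copies of $\bd/\|\bd\|$. The new cost divided by $K$ tends to $f$, uniformly on bounded sets, so \eqref{eq:strict} persists for large $K$. Then move the copies slightly within the unit sphere of $\calM\oplus\calR_i$, into general position. The clusters now span the prescribed subspaces, and \eqref{eq:strict} still holds for every column and for all nearby data. This proves Part 2.

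For the last statement, take $N=2y$ clusters, all paired, with heavy columns only. Let $g_i=1$ and let the $\bbm_b$ and $\bxi_{i1}$ be orthonormal, so that one common scaling normalizes all columns. Then $\calS_i=\mathrm{span}(\bbm_{b(i)},\bxi_{i1})$ and the overlap is $y$. A feasible vector in $\calI_i$ costs at least $2$, while $\bc_{ik}\notin\calI_i$ costs exactly $2$. Hence no column is successful. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:all}}

If $\bc$ is not orthogonal to $\calS_l$, the columns of $\bD_l$ not orthogonal to $\bc$ span $\calS_l$. Otherwise, their span and $\calS_l\cap\bc^\perp$ would violate \eqref{eq:round}. This is the argument of \cite[Lemma 1]{ipursuit}.

Let $\bc$ be a solution in Step 1, with $\bq$ in $\bD_i$. If $\bc$ is not orthogonal to $\calM$, it is orthogonal to no $\calS_l$, and so $\calT=\calD$. Suppose instead that $\bc\perp\calM$. We have $\calD\cap\calM^\perp=\calI_1\oplus\dots\oplus\calI_N$, since the right side is contained in the left and both have dimension $r-y$. Write $\bc=\sum_l\bc_l$ with $\bc_l\in\calI_l$. The vector $\bc_i$ is feasible, and the cost of $\bc$ is the sum of the costs of the $\bc_l$. Thus $\bc=\bc_i$ and $\calT=\calS_i\ne\calD$. So Step 1 can only output a true subspace, and it terminates because Theorem \ref{thm:main} provides a successful column.

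In Step 2, let $\bq$ belong to $\bD_l$. Since $\bq\notin\calT$, we have $l\ne i$ and the program is feasible. Every feasible vector is orthogonal to $\calM\subseteq\calT$, and its component in $\calI_l$ is feasible as well. As above, the solution lies in $\calI_l$, and the output is $\calS_l$. Finally, each $\bD_l$ has a column outside $\calM$, which lies in no other subspace. So the loop ends only after all the subspaces are found. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:lewis}}

If $y=0$, all columns are successful. Assume $y\ge1$, and use the notation of the proofs of Lemma \ref{lem:key} and Theorem \ref{thm:main}. In terms of the row space, the Lewis weights satisfy
\begin{equation}
w_k=\max_{0\ne\bu\in\calC}\ \frac{|u_k|}{\big(\sum_ju_j^2/w_j\big)^{1/2}} .
\label{eq:lewis}
\end{equation}
Fix $i$, and let $T\subseteq J_i$ be the set of coordinates that do not vanish identically on $\calC_i$. Let $w'_k$, $k\in T$, be the Lewis weights of $\calC_i$ viewed as a subspace of $\R^T$. They satisfy the analogue of \eqref{eq:lewis} and sum to $g_i$.

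We first show that $w'_k\le w_k$ on $T$. Let $\kappa=\max_{k\in T}w'_k/w_k$. For $\bu\in\calC_i$, we have $\sum_ju_j^2/w_j\le\kappa\sum_{j\in T}u_j^2/w'_j$. Hence \eqref{eq:lewis} gives $w_k\ge w'_k/\sqrt\kappa$ on $T$. This means $\kappa\le\sqrt\kappa$, so $\kappa\le1$.

Suppose $A_i\le1/3$. For $k\in T$, let $\bv\in\calC_i$ attain the maximum defining $w'_k$. By the Cauchy--Schwarz inequality,
\[
\|\bv\|_1\le\sqrt{g_i}\,\Big(\sum_{j\in T}v_j^2/w'_j\Big)^{1/2}=\sqrt{g_i}\,\frac{|v_k|}{w'_k}.
\]
The triangle inequality then gives $\beta(k,\bv)\le A_i+\sqrt{g_i}\,\|\bx_k\|/w'_k$. If $\bd_k$ is not successful, \eqref{eq:criterion} implies $\beta(k,\bv)\ge1-A_i$. Consequently,
\[
w'_k\le\frac{\sqrt{g_i}\,\|\bx_k\|}{1-2A_i}\le3g_i\|\bx_k\| .
\]
So the unsuccessful indices in $T$ have total $w'$-weight at most $3g_iA_i$. This bound holds trivially if $A_i>1/3$.

The successful columns therefore have total $w$-weight at least
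\[
\sum_i(g_i-3g_iA_i)\ge r-y-3gy .
\]
Dividing by $r$ proves the first claim. The second follows from $r\ge Ng$ and $3g+1\le4g$. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:outliers}}

Apply Lemma \ref{lem:key} to the row space of $\bD$. All but at most $2y/(1-\rho)$ clusters have $A_i<(1-\rho)/2$. Each of these contains a $\theta$-anchor $k$ with $\theta<(1-\rho)/(1+\rho)$.

Let $\bc$ be a solution for $\bq=\bd_k$ and let $\bu=\bD^T\bc$. Take $\bu'$ and $L$ as in \eqref{eq:anchor}, and choose $\bz\in\calD$ with $\bD^T\bz=\bu-\bu'$. Then $\bc-\bz$ is feasible. Replacing $\bc$ by $\bc-\bz$ lowers the cost on $\bD$ by at least $(1-\theta)L$. By \eqref{eq:outliers}, it raises the cost on $\bD_0$ by at most $\rho(1+\theta)L$. Since $1-\theta>\rho(1+\theta)$, optimality forces $L=0$. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:noise}}

All but at most $3y$ clusters have $A_i\le1/3$ and thus contain a $\frac12$-anchor $k$. Put $\bq=\bd_k+\be_k$. The map $\bc\mapsto\bD^T\bc$ is a bijection from $\calQ$ to the row space. So there is $\bc_0\in\calQ$ with $\|\bc_0^T\bD\|_1=1$ and $\lambda_k\bc_0^T\bd_k=1$, and this vector satisfies
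\[
\frac{\lambda_k\,\bc_0^T\bq}{\|\bc_0^T\bD_e\|_1}\ge\frac{1-\eta}{1+\eta}.
\]
A solution $\bc$ of \eqref{eq:noisy} maximizes this ratio over $\calQ$. Rescale it by a positive factor so that $\bu=\bD^T\bc$ has $\|\bu\|_1=1$. Then $\|\bc^T\bD_e\|_1\ge1-\eta$, and
\[
\lambda_ku_k\ge\lambda_k\bc^T\bq-\eta\ge\frac{(1-\eta)^2}{1+\eta}-\eta\ge1-4\eta .
\]
On the other hand, \eqref{eq:anchor} gives $\lambda_ku_k=\lambda_ku'_k\le\|\bu'\|_1\le1-L/2$. Hence $L\le8\eta$ and $\|\bu-\bu'\|_1\le\frac32L\le12\eta$. Since $\bu'=\bD^T\bc'$ for some $\bc'\in\calI_i$, the claim follows. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:ssc}}

Let $\calC$ be the null space of $\bD$. Then $\dim\calC=M_2-r$ and $\dim\calC_i=|J_i|-r_i$, so Lemma \ref{lem:key} applies with $\delta$ in place of $y$. Setting $u_k=1$ and $u_j=-z_j$ for $j\ne k$ turns \eqref{eq:ssc} into \eqref{eq:abstract}, with $\|\bu\|_1=1+\|\bz\|_1$.

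All but at most $2\delta$ clusters have $A_i<1/2$. Suppose that in such a cluster the columns that are not preserved are linearly dependent. Then they support a non-zero $\bv\in\calC_i$, whose support contains a $\theta$-anchor $k$ with $\theta<1$. The vector $\bv/v_k$ is feasible for \eqref{eq:abstract}, and by \eqref{eq:anchor} every solution is supported in $J_i$. So $\bd_k$ is preserved, a contradiction. \qed

\end{document}
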